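# Short proofs of facet results for the K–vehicles rural postman polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-vehicles Rural Postman Problem ($K$-RPP), $K$ closed walks from a depot must together traverse a set of required edges. The problem arises in drone routing when the limit on route length is relaxed. Campbell, Corberán, Plana, Sanchis and Segura studied its polyhedron for $K\ge2$, using binary variables for the first and second traversals of an edge. Their proofs rest on a separate study of the case $K=1$ and on rank computations made family by family.

We give a short, self-contained proof of their results. We assume that the non-required edges form a 3-edge-connected spanning subgraph and include an edge parallel to each required one. The polyhedron is then full-dimensional, and the bound, covering, connectivity, parity, $p$-connectivity and K-C inequalities induce facets under their conditions on the subgraphs involved. One case must be excluded because it is false: for $K=2$, nonnegativity of the variable of a required edge does not induce a facet. Every other facet of the polyhedron of a single route gives a facet of the $K$-RPP polyhedron. The proof also removes some hypotheses from the $p$-connectivity and K-C theorems.

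**Keywords:** Drones, Rural Postman Problem, polyhedron, facets, $T$-joins.

## 1 Introduction

In an arc routing problem, the demand for service lies on the edges of a graph. The Rural Postman Problem asks for a cheapest closed walk through a prescribed set of edges, and in the $K$-RPP this task is shared by $K$ vehicles based at a depot. With a bound on the length of each route, the $K$-RPP models a fleet of drones inspecting lines that have been approximated by polygonal chains.

Campbell, Corberán, Plana, Sanchis and Segura [3] built a branch-and-cut algorithm for the length constrained problem. Their main theoretical result, Theorems 9 to 19 of [3], gives the dimension of the $K$-RPP polyhedron for $K\ge2$ and a list of its facets. Two earlier works enter its proof. The validity of the inequalities comes from the study of the maximum benefit Chinese postman problem in [4]. Six theorems on the dimension and facets for $K=1$ come from the report [5] (see also [6]). Since a lone vehicle must traverse every required edge, its polyhedron lacks one dimension per required edge. In [3] these dimensions are recovered for each family by constructing further solutions and computing the rank of a block matrix. We know of no other proof.

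The contribution of this paper is a direct proof that uses none of those results. When $K\ge2$, one drone can do all the service and leave another free, so we start from a single route with no service obligation. There are then three steps.

1. One lemma on 3-edge-connected graphs gives the dimension and all five families of bounds for a single route.
2. The same lemma disposes of all edges inside the vertex sets that define the other inequalities. What remains is a short exchange argument on a cut, a star or a cycle.
3. One lifting theorem passes from a single route to $K$ routes.

Apart from the usual facet criterion, we need only Menger's theorem and elementary facts on graphs with even degrees.

We obtain Theorems 9 to 19 of [3] under their hypotheses, with one correction: Theorem 14 of [3] holds for $K\ge3$ but is false for $K=2$ (Note 1). For the $p$-connectivity and K-C inequalities, we do not need the assumptions of [3] that certain edges be required.

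The inequalities are not new. Parity inequalities derive from the cocircuit inequalities of Barahona and Grötschel [1], K-C inequalities go back to [7], and the $p$-connectivity inequalities and the variables used here come from [4]. Several ideas are also borrowed. Lemma 1 is an analogue, for connected multigraphs, of the result in [1] that the even subgraphs of a 3-edge-connected graph span a full-dimensional polytope. Doubling edges to keep a route connected, and closing an edge with two edge-disjoint paths, are standard devices in this literature. So is shrinking the sets of a partition (see [8, 9]). Facets for several vehicles were derived from facets for one vehicle in [2, 3], and holding the other drones on a tour that services everything is a device of [3].

Section 2 fixes the problem and the notation. Section 3 develops the tools and presents the results, and Section 4 concludes. The exchange arguments are given in the Appendix.

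## 2 The K–vehicles RPP

Let $G=(V,E)$ be an undirected graph without loops, with depot $1\in V$. The set $E$ is divided into a nonempty set $E_R$ of required edges and a set $E_{NR}$ of non-required edges. For disjoint $S,S'\subseteq V$, we write $(S:S')$ for the set of edges between them, $\delta(S)=(S:V\setminus S)$, and $E(S)$ for the set of edges with both ends in $S$. Also, $E_{NR}(S)=E(S)\cap E_{NR}$ and $x(F)=\sum_{e\in F}x_e$.

A graph is 3-edge-connected if it stays connected when any two or fewer edges are deleted. This includes the graph with one vertex. We call a nonempty set $S\subseteq V$ a *block* if $(S,E_{NR}(S))$ is 3-edge-connected.

**Standing assumptions.** We have $K\ge2$, the set $V$ is a block, and each required edge has a parallel non-required edge. These all hold in Section 3.2 of [3].

A *multigraph* $z$ gives each edge a multiplicity $m_e$, which lies in $\{0,1\}$ if $e\in E_R$ and in $\{0,1,2\}$ if $e\in E_{NR}$. We identify $z$ with the binary vector $(x,y)\in\mathbb R^{n}$, $n=2|E_{NR}|+|E_R|$, in which $x_e=1$ means $m_e\ge1$ and $y_e=1$ means $m_e=2$. A required edge has no variable $y_e$, and we read $y_e$ as $0$ in formulas. We put $u=x-y$, so that $u_e=1$ means $m_e=1$. A linear function $a$ on $\mathbb R^n$ satisfies
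$$a(z)=\sum_{e\in E}a_e(m_e),$$
where $a_e(0)=0$, $a_e(1)$ is the coefficient of $x_e$, and $a_e(2)$ is the sum of the coefficients of $x_e$ and $y_e$.

A *tour* is a multigraph with even degrees whose edges, together with the depot, form a connected graph. The empty tour is allowed, and every tour visits the depot. A *$K$-RPP solution* is a $K$-tuple of tours $z^k=(x^k,y^k)$ that satisfies the covering inequalities
$$\sum_{k=1}^K x_e^k\ge1,\qquad e\in E_R. \tag{1}$$
The polyhedron $K\text{-RPP}(G)$ is the convex hull of these solutions. Every solution also satisfies the connectivity inequalities
$$(x^k+y^k)(\delta(S))\ge 2x_f^k,\qquad S\subseteq V\setminus\{1\},\ f\in E(S),\ k=1,\dots,K. \tag{2}$$

## 3 Polyhedral study of the K-RPP

We use the following standard criterion. Let $\varphi$ be a nonconstant affine function such that $\varphi\ge0$ is valid for a full-dimensional polytope and *tight* (satisfied with equality) at some vertex. Then $\varphi\ge0$ induces a facet if and only if every linear function that is constant on the tight vertices has the form $\lambda\varphi+\text{const}$.

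### 3.1 The polyhedron of a single route

Let $Q$ be the convex hull of all tours, whichever required edges they traverse. It is the face of the polytope of [4] on which no required edge is traversed twice.

Let $T\subseteq S\subseteq V$ with $|T|$ even. A *$T$-join* is an edge set whose set of odd-degree vertices is $T$. Every connected graph on $S$ contains one: pair up the vertices of $T$ and take the symmetric difference of paths joining the pairs. A *$T$-filling* of $S$ is a multigraph with edges in $E(S)$ that connects all of $S$ and whose set of odd-degree vertices is $T$. In particular, the $\emptyset$-fillings of $V$ are tours.

**Lemma 1** *Let $H\subseteq E_{NR}(S)$ be such that $(S,H)$ is 3-edge-connected, and let $T\subseteq S$ with $|T|$ even. Give each $e\in E(S)$ a nonempty list $M_e$ of its possible multiplicities. Suppose that all edges of $H$ have the list $\{0,1,2\}$, except possibly one edge $f$ with list $\{0,1\}$ or $\{1,2\}$. Let $Z$ be the set of $T$-fillings of $S$ with $m_e\in M_e$ for all $e\in E(S)$.*

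*Then $Z\neq\emptyset$. If a linear function $a$ is constant on $Z$, then $a_e$ is constant on $M_e$ for every $e\in E(S)$.*

**Proof:** Fix any multiplicities from the lists for the edges of $E(S)\setminus H$. Let $T'$ be the symmetric difference of $T$ with the set of vertices to which these edges give odd degree. Then $|T'|$ is even.

For $e\in H$, let $\varepsilon_e$ be the largest even number in $M_e$. Given a $T'$-join $J\subseteq H$, extend the fixed multiplicities to a multigraph $z(J)$ by setting $m_e=1$ on $J$ and $m_e=\varepsilon_e$ on $H\setminus J$. Its set of odd vertices is $T$, and it contains all of $H\setminus\{f\}$. Hence $z(J)\in Z$.

Let $g\in H$. By Menger's theorem, the ends of $g$ are joined by two edge-disjoint paths in $H\setminus\{g\}$. So $H$ contains cycles $C_1,C_2$ whose only common edge is $g$, and
$$0=a(z(J))-a(z(J\triangle C_1))-a(z(J\triangle C_2))+a(z(J\triangle C_1\triangle C_2))=\pm2\big(a_g(1)-a_g(\varepsilon_g)\big),$$
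because the terms of an edge lying in at most one of the cycles cancel. Thus $a_g(1)=a_g(\varepsilon_g)$, which settles the edge $f$.

If $g\neq f$, choose $J$ inside the connected graph $(S,H\setminus\{f,g\})$. Deleting both copies of $g$ from $z(J)$ leaves a member of $Z$, so $a_g(0)=a_g(2)=a_g(1)$.

The edges of $H$ therefore contribute the same amount to $a$ on all members of $Z$. The multiplicities outside $H$ were arbitrary, and changing them one at a time settles the remaining edges. ♦

Applying the lemma with $S=V$, $H=E_{NR}$, $T=\emptyset$ and the list $\{1\}$ on each required edge, we obtain a tour that traverses all of $E_R$. We fix one and call it $t$.

**Theorem 1** *(a) The tours that miss at most one required edge affinely span $\mathbb R^n$. In particular, $Q$ is full-dimensional.*

*(b) The following inequalities induce facets of $Q$:*

- *$y_e\ge0$ and $x_e\le1$, for $e\in E_{NR}$;*
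- *$x_e\ge y_e$, for $e\in E_{NR}$ such that $(V,E_{NR}\setminus\{e\})$ is 3-edge-connected;*
- *$x_e\le1$ and $x_e\ge0$, for $e\in E_R$.*

**Proof:** We use Lemma 1 with $S=V$ and $T=\emptyset$. Unless stated otherwise, $H=E_{NR}$ and each list contains all possible multiplicities.

(a) Let $a$ be constant on these tours, and let $e\in E_R$. Give the list $\{1\}$ to the other required edges. The lemma shows that $a$ vanishes on $E_{NR}\cup\{e\}$. As $e$ is arbitrary, $a=0$.

(b) Each inequality reads $\varphi\ge0$, where $\varphi$ is the indicator of the event $m_e=\mu$ for one value $\mu$. Remove $\mu$ from the list of $e$, and in the case of $x_e\ge y_e$ take $H=E_{NR}\setminus\{e\}$. All members of $Z$ are tight. So a linear function that is constant on the tight tours vanishes on all edges other than $e$, and takes a single value when $m_e\ne\mu$. Hence it equals $\lambda\varphi+\text{const}$. ♦

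The other inequalities for a single route have a common form. Let $S_0,\dots,S_p$ be a partition of $V$ into blocks, with $1\in S_d$. Let $I\subseteq\{0,\dots,p\}\setminus\{d\}$, and mark an edge $e_i\in E(S_i)$ for each $i\in I$. Write $\bar z$ for the restriction of $z$ to the edges between different blocks. We consider inequalities
$$\psi(\bar z)\ge2\sum_{i\in I}x_{e_i}, \tag{3}$$
with $\psi$ affine and nonconstant.

Shrink each block to a vertex, and call a tour of the shrunk graph, with depot $S_d$, a *skeleton*. For a skeleton $s$, let $I(s)$ be the set of $i\in I$ such that $s$ visits $S_i$. We call $s$ *tight* if $\psi(s)=2|I(s)|$.

**Lemma 2** *Inequality (3) induces a facet of $Q$ if the following conditions hold.*

*(i) Every skeleton satisfies $\psi(s)\ge2|I(s)|$.*

*(ii) Some tight skeleton visits all blocks.*

*(iii) Whenever a linear function $a$ on the shrunk graph and numbers $c_i$, $i\in I$, make $a(s)+\sum_{i\in I(s)}c_i$ constant on the tight skeletons, there is a $\lambda$ with $a=\lambda\psi+\text{const}$ and $c_i=-2\lambda$ for all $i\in I$.*

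**Proof:** If $z$ is a tour, then $\bar z$ is a skeleton, and it visits $S_i$ whenever $x_{e_i}=1$. So (i) gives validity.

Conversely, let $s$ be a skeleton, regarded as a multigraph in $G$. The set $T_i$ of its odd vertices in $S_i$ has even size. In each visited block $S_i$, add a $T_i$-filling, chosen to contain $e_i$ if $i\in I$. Such fillings exist by Lemma 1, with $H=E_{NR}(S_i)$ and $0$ removed from the list of the marked edge, if there is one. The result is a tour, which we call a *completion* of $s$. All completions of a tight skeleton are tight for (3).

Let $b$ be a linear function that is constant on the tight tours. Take the skeleton in (ii) and vary the filling of one block at a time. By Lemma 1, $b$ vanishes on the unmarked edges inside blocks, and takes a single value $c_i$ on the nonzero multiplicities of $e_i$. Thus
$$b(z)=a(\bar z)+\sum_{i\in I}c_ix_{e_i}$$
for some linear $a$. Evaluating $b$ on completions shows that (iii) applies, and the facet criterion follows. ♦

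### 3.2 The K-RPP polyhedron ($K\ge2$)

We write a linear function on $\mathbb R^{Kn}$ as $\sum_j a^j(z^j)$.

**Theorem 2** ([3, Theorem 9]) *$K\text{-RPP}(G)$ is full-dimensional, that is, its dimension is $K(2|E_{NR}|+|E_R|)$.*

**Proof:** If all other drones perform $t$, drone $j$ may perform any tour. So if $\sum_j a^j(z^j)$ is constant on the solutions, each $a^j$ is constant on $Q$, and is zero by Theorem 1(a). ♦

**Theorem 3** *Let $\varphi\ge0$ induce a facet of $Q$, and let $k$ be a drone. Then $\varphi(z^k)\ge0$ induces a facet of $K\text{-RPP}(G)$, unless $K=2$ and $\varphi$ is a positive multiple of $x_e$ for some $e\in E_R$.*

**Proof:** Validity is clear. Let $\sum_j a^j(z^j)$ be constant on the tight solutions. If the other drones perform $t$, drone $k$ may perform any tight tour. Hence $a^k=\lambda\varphi+\text{const}$, and $\sum_{j\ne k}a^j(z^j)$ is also constant on the tight solutions. We must show that $a^j=0$ for $j\ne k$.

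If $K\ge3$, fix a tight tour for drone $k$ and give $t$ to all drones other than $j$ and $k$. Then $z^j$ can be any tour, so $a^j=0$.

Let $K=2$. Each required edge $e$ lies on some tight tour. Otherwise the facet would lie in the hyperplane $x_e=0$, which is the excluded case. Hence every tour that misses at most one required edge occurs as $z^j$ in a tight solution. Theorem 1(a) gives $a^j=0$. ♦

**Theorem 4** ([3, Theorems 10–14]) *For each drone $k$, the following inequalities induce facets of $K\text{-RPP}(G)$:*

1. *$y_e^k\ge0$ and $x_e^k\le1$, for $e\in E_{NR}$;*
2. *$x_e^k\ge y_e^k$, for $e\in E_{NR}$ such that $(V,E_{NR}\setminus\{e\})$ is 3-edge-connected;*
3. *$x_e^k\le1$, for $e\in E_R$;*
4. *$x_e^k\ge0$, for $e\in E_R$, provided that $K\ge3$.*

**Proof:** Combine Theorems 1(b) and 3. ♦

**Note 1** The last item is stated in [3] for all $K\ge2$, with its proof omitted. It fails for $K=2$. On the face $x_e^1=0$, inequality (1) forces $x_e^2=1$, so this face has codimension at least two. The exception in Theorem 3 is therefore necessary.

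**Theorem 5** ([3, Theorem 15]) *The covering inequalities (1) induce facets of $K\text{-RPP}(G)$.*

**Proof:** Fix $e\in E_R$, and let $\sum_j a^j(z^j)$ be constant on the tight solutions. Give drone $j$ any tour that avoids $e$, give $t$ to one other drone, and leave the remaining tours empty. This solution is tight. So $a^j$ is constant on the facet $x_e=0$ of $Q$, and $a^j=\lambda_jx_e$. The solutions in which one drone performs $t$ and all other tours are empty are tight too, so all $\lambda_j$ are equal. ♦

**Theorem 6** ([3, Theorem 16]) *A connectivity inequality (2) induces a facet of $K\text{-RPP}(G)$ if $S$ and $V\setminus S$ are blocks.*

**Proof:** This is the case $p=1$, $S_0=V\setminus S$, $S_1=S$, $e_1=f$ of Theorem 8 below. Its hypotheses hold because $S$ is a block and $|\delta(S)|\ge3$. ♦

#### 3.2.1 Parity inequalities

Let $S\subset V$ and $F\subseteq\delta(S)$ with $|F|$ odd. The parity inequality for drone $k$ is
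$$(x^k-y^k)(\delta(S)\setminus F)\ge(x^k-y^k)(F)-|F|+1. \tag{4}$$

**Theorem 7** ([3, Theorem 17]) *Inequality (4) induces a facet of $K\text{-RPP}(G)$ if $S$ and $V\setminus S$ are blocks.*

The proof is in Appendix A.1.

#### 3.2.2 p-connectivity inequalities

Take a partition $S_0,\dots,S_p$ of $V$, with $p\ge1$ and $1\in S_d$, and an edge $e_i\in E(S_i)$ for each $i\in I=\{0,\dots,p\}\setminus\{d\}$. The $p$-connectivity inequality for drone $k$ is
$$(x^k+y^k)(\delta(S_0))+2\sum_{1\le i<j\le p}x^k(S_i:S_j)\ge2\sum_{i\in I}x^k_{e_i}. \tag{5}$$

**Theorem 8** *Inequality (5) induces a facet of $K\text{-RPP}(G)$ if all $S_i$ are blocks, $|(S_0:S_i)|\ge2$ for $i=1,\dots,p$, and $V\setminus S_0$ induces a connected graph.*

The proof is in Appendix A.2. Theorem 18 of [3] is the case in which all $e_i$ are required.

#### 3.2.3 K-C inequalities

We call the parameter of this family $q$, to distinguish it from the number of drones. Take a partition $S_0,\dots,S_q$ of $V$, with $q\ge3$ and $1\in S_d$, and an edge $e_i\in E(S_i)$ for each $i\in I=\{1,\dots,q-1\}\setminus\{d\}$. Let $C=(S_0:S_q)$, and let $F\subseteq C$ with $|F|\ge2$ even. Put $\kappa=0$ if $d\in\{0,q\}$, and $\kappa=2$ otherwise. The K-C inequality for drone $k$ is
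$$
\begin{aligned}
&(q-2)\Big((x^k-y^k)(C\setminus F)+|F|-(x^k-y^k)(F)\Big)\\
&\quad+\sum_{\substack{0\le i<j\le q\\(i,j)\ne(0,q)}}\Big((j-i)\,x^k(S_i:S_j)+(2-j+i)\,y^k(S_i:S_j)\Big)\ \ge\ 2\sum_{i\in I}x^k_{e_i}+\kappa .
\end{aligned}\tag{6}
$$
The two values of $\kappa$ give inequalities (25) and (26) of [3].

**Theorem 9** *Inequality (6) induces a facet of $K\text{-RPP}(G)$ if all $S_i$ are blocks and $|(S_{j-1}:S_j)|\ge2$ for $j=1,\dots,q$.*

The proof is in Appendix A.3. Theorem 19 of [3] is the case in which all $e_i$, and at least two edges of $F$, are required.

## 4 Conclusions

Under the standing assumptions, the facets of the polyhedron of one unconstrained route give facets of the $K$-RPP polyhedron, with the single exception in Note 1. For inequalities of the form (3) on a partition into blocks, the facet property can be checked on the shrunk graph. These two reductions apply to any further family of that form. As in [3], the results concern the polyhedron without length constraints, and we make no claim about facets once those constraints are imposed.

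## A Appendix: Proofs of Theorems 7 to 9

Inequalities (4), (5) and (6) each involve several edges, so the exception in Theorem 3 does not arise. It is therefore enough to drop the index $k$ and check conditions (i)–(iii) of Lemma 2.

From now on we work in the shrunk graph, and $a$ and $c_i$ are as in the hypothesis of (iii). By *subtracting $\lambda$ times the inequality* we mean subtracting the linear part of $\lambda\psi$ from $a$ and adding $2\lambda$ to each $c_i$. This preserves that hypothesis.

### A.1 Parity inequalities

For edge sets $\emptyset\ne F\subseteq C$, let
$$D=u(C\setminus F)+|F|-u(F).$$
This is the size of the symmetric difference between $F$ and the set of edges of $C$ with multiplicity one.

**Lemma 3** *A linear function $b$ of the variables of $C$ that is constant on the multigraphs on $C$ with $D=1$ has the form $\beta D+\text{const}$.*

**Proof:** We have $D=1$ exactly when the edges of multiplicity one form a set $F\triangle\{g\}$ with $g\in C$. Each non-required $h\in C$ lies outside one of these sets: take $g=h$ if $h\in F$, and any $g\in F$ otherwise. Its multiplicity can then be either $0$ or $2$, so $b_h(2)=0$. Hence we can write
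$$b=\gamma+\sum_{g\in C\setminus F}\beta_gu_g+\sum_{g\in F}\beta_g(1-u_g).$$
The value on $F\triangle\{g\}$ is $\gamma+\beta_g$, so all $\beta_g$ are equal. ♦

**Proof of Theorem 7:** Use the blocks $S$ and $V\setminus S$, with $I=\emptyset$, $C=\delta(S)$ and $\psi=D-1$. The skeletons are the multigraphs on $C$ with $u(C)$ even. Since $|F|$ is odd, they are those with $D$ odd, which gives (i). The tight skeletons are all the multigraphs with $D=1$. One of them is nonempty because $|C|\ge3$, which gives (ii). Lemma 3 gives (iii). ♦

### A.2 p-connectivity inequalities

One count serves for the validity of both remaining families. Take a tree whose vertices are the blocks. For an edge $g\in(S_i:S_j)$, let $\ell_g$ be the distance from $S_i$ to $S_j$ in this tree. The *weight* of a multigraph $s$ in the shrunk graph is
$$w(s)=\sum_g(\ell_gu_g+2y_g).$$

**Lemma 4** *If $s$ has even degrees and contains a forest with $r$ edges, then $w(s)\ge2r$.*

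**Proof:** Split $s$ into doubled edges and cycles formed by edges of multiplicity one. A piece through $v$ blocks contains at most $v-1$ edges of the forest, so it suffices to show that it weighs at least $2(v-1)$. This is clear for a doubled edge. The weight of a cycle is the length of a closed walk in the tree through at least $v$ vertices. Such a walk uses at least $v-1$ tree edges, each at least twice. ♦

A *pair* in $(S_i:S_j)$ consists of two distinct edges of this set taken once each, or of one non-required edge of it taken twice.

**Proof of Theorem 8:** Take as the tree the star with centre $S_0$. The left-hand side of (5) is then $\psi=w$. A skeleton $s$ connects $S_d$ and at least $|I(s)|$ other blocks, so Lemma 4 gives (i).

Let $L_i=(S_0:S_i)$ for $i=1,\dots,p$. A *star skeleton* consists of a pair in each $L_i$. It visits all blocks and has weight $2p$, so it is tight and (ii) holds. For an edge $g\in(S_i:S_j)$ with $i,j\ge1$, each of the following exchanges turns a star skeleton into another tight skeleton visiting all blocks:

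- **Triangle:** replace the pairs in $L_i$ and $L_j$ by single copies of $g$, any $h\in L_i$ and any $h'\in L_j$.
- **Doubling:** if $g$ is non-required, replace either of these two pairs by two copies of $g$.

We now check (iii). Changing one pair of a star skeleton shows that $a$ has the same value $W_i$ on all pairs in $L_i$. Moreover, $a_h(1)$ is the same for all $h\in L_i$. For $p=1$, this holds because $|L_1|\ge3$ and any two of these numbers add up to $W_1$. For $p\ge2$, the block $S_i$ is adjacent to another block $S_j$ with $j\ge1$, and we vary $h$ in the triangle exchange. Since $|L_i|\ge2$, every $h\in L_i$ has $a_h(1)=W_i/2$. If $h$ is non-required, it also has $a_h(2)=W_i$.

The doubling exchange gives $a_g(2)=W_i=W_j$. The non-required edges inside $V\setminus S_0$ connect this set, since every required edge has a non-required parallel. So all $W_i$ have a common value $W$. After subtracting $W/2$ times the inequality, we may assume $W=0$.

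Now $a$ vanishes on $\delta(S_0)$, and the two exchanges show that it vanishes on all other edges. For $i\in I\setminus\{0\}$, deleting the pair in $L_i$ from a star skeleton leaves a tight skeleton that misses only $S_i$, so $c_i=0$. If $0\in I$, comparing a star skeleton with the empty skeleton, which is tight, then gives $c_0=0$. This proves (iii). ♦

### A.3 K-C inequalities

**Proof of Theorem 9:** Take as the tree the path $S_0,S_1,\dots,S_q$, and define $D$ from $F\subseteq C=(S_0:S_q)$ as in A.1. For a skeleton $s$, let $s'$ be $s$ with the edges of $C$ deleted. Let $\nu\le q-1$ be the number of blocks among $S_1,\dots,S_{q-1}$ that $s$ visits. Then $\psi(s)=(q-2)D+w(s')-\kappa$ and $2\nu=2|I(s)|+\kappa$, so condition (i) reads
$$(q-2)D+w(s')\ge2\nu. \tag{7}$$
Since $|F|$ is even, $D$ has the parity of $u(C)$.

Suppose that $D$ is odd. Each of the $q$ cuts $\delta(S_0\cup\dots\cup S_{j-1})$ contains $C$ and is crossed an even number of times. So each contains an edge of $s'$ of multiplicity one. An edge $g$ lies in $\ell_g$ of these cuts, hence $w(s')\ge q$. The left-hand side of (7) is therefore at least $2q-2\ge2\nu$.

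Suppose that $D$ is even, so that $s'$ has even degrees. If $s$ visits $S_0$ or $S_q$, each of the $\nu$ blocks is joined in $s'$ to one of these two. Then $s'$ contains a forest with $\nu$ edges, and Lemma 4 gives (7). Otherwise $s'=s$ connects the $\nu$ blocks, so $w(s')\ge2\nu-2$ by Lemma 4, while $D=|F|\ge2$. Again (7) holds.

Call $L_j=(S_{j-1}:S_j)$, $j=1,\dots,q$, the *levels*. The following skeletons visit all blocks and satisfy (7) with equality, which gives (ii):

- **Type $A_r$** ($1\le r\le q$): one copy of each edge of $F$, and a pair in every level except $L_r$. Here $D=0$ and $w(s')=2(q-1)$.
- **Type $B$:** any multigraph on $C$ with $D=1$, and one copy of one edge from every level. Here $w(s')=q$.

We check (iii) in four steps.

*The set $C$ and the levels.* Varying a skeleton of type $B$ on $C$ shows, by Lemma 3, that the part of $a$ on $C$ is $\beta D+\text{const}$. Varying it on a level shows that $a_h(1)$ is the same for all edges $h$ of that level. Next, compare skeletons of types $A_i$ and $A_j$, $i\neq j$, that agree outside $L_i\cup L_j$. Any pair in $L_i$ has the same value as any pair in $L_j$, so all pairs in all levels have one value $W$. Each level has at least two edges, so $a_h(1)=W/2$ on all levels. After subtracting $W/2$ times the inequality, $a$ vanishes on the levels. Its part on $C$ keeps the form $\beta D+\text{const}$, with a new $\beta$.

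*The other edges.* Let $g\in(S_i:S_j)$ with $j-i\ge2$ and $(i,j)\ne(0,q)$. Take a skeleton of type $A_r$ with $r\notin\{i+1,\dots,j\}$. Replace each pair in $L_{i+1},\dots,L_j$ by a single edge of the same level, and add one copy of $g$. The result is a tight skeleton visiting all blocks, so $a_g(1)=0$. If $g$ is non-required, we may instead replace only the pair in $L_j$ by two copies of $g$. This too is tight and visits all blocks, so $a_g(2)=0$.

*The marked edges.* For $i\in I$, delete the pair in $L_{i+1}$ from a skeleton of type $A_i$. The result is a tight skeleton that misses only $S_i$, so $c_i=0$.

*The coefficient $\beta$.* Only $\beta D+\text{const}$ remains. Since $D=0$ on type $A_r$ and $D=1$ on type $B$, we get $\beta=0$. This proves (iii). ♦
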